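# Multi-scale Features as a Resource: Weak Recovery by Minibatch SGD from $d^{\lfloor k/2\rfloor+1+\varepsilon}$ Samples for Exponent $k\ge5$

Claude

*Autonomous unpublished manuscript*

## Abstract

Features that are learned at different speeds can cause epoch-wise double descent, and a known remedy is to equalize their speeds. We show that for a nonlinear teacher the same separation of scales is a computational resource. We study a single-index teacher with generative exponent $k\ge5$ on $d$ isotropic Gaussian latent variables. The student sees these variables through a modulation matrix with two singular values, which carries no information about the teacher. On isotropic inputs, online SGD needs about $d^{k-1}$ samples. We prove that, at a polynomially large condition number, multi-pass spherical minibatch SGD on one neuron attains constant correlation with the teacher from $d^{\lfloor k/2\rfloor+1+\varepsilon}$ samples in polynomial time. The exponent is within $1/2$ for odd $k$, and within $1$ for even $k$, of the statistical query exponent $k/2$. The algorithm has a constant step size and uses no injected noise, explicit smoothing or iterate averaging. It requires a suitable activation, a tuned penalty on pre-activations, batches of about $d^{k/2}$ samples, and a stopping rule. Minibatch noise keeps the fast features random, which smooths the empirical loss for the slow ones. For activations satisfying one further non-degeneracy condition, we also prove that the same algorithm, with the same loss, step size and batch size, fails on whitened inputs.

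## 1 Introduction

The test error of a neural network can fall, rise and fall again during training (Nakkiran et al., 2020). Pezeshki et al. (2022) explained this with a linear teacher-student model. Their teacher acts on isotropic latent variables $z$, and their student observes $x=F^Tz$, where $F$ has a large and a small singular value. The fast features overfit, and the slow features produce the second descent. Heckel and Yilmaz (2021) reached a similar explanation and removed the effect by rebalancing step sizes.

These works leave open what a separation of scales does when the student must *find* a nonlinear feature. Pezeshki et al. name nonlinear models, and abrupt generalization after very long training, as directions for future work. In their setup $F$ says nothing about the teacher, so one might expect that it can only delay learning.

The standard test case for nonlinear feature learning is the single-index model, whose difficulty is measured by an integer exponent $k$. Online SGD on isotropic inputs needs about $d^{k-1}$ samples (Ben Arous et al., 2021). Statistical query and low-degree lower bounds demand only $d^{k/2}$ (Damian et al., 2024). Gradient methods have closed this gap by explicitly smoothing the loss (Damian et al., 2023), or by injecting noise and averaging the iterates (Wei et al., 2026). In the second approach the iterate itself does not learn, and Wei et al. conjecture that minibatch noise could replace the injected noise.

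We keep the two-scale inputs of Pezeshki et al. and make the teacher nonlinear. Our contributions are the following.

- For $k\ge5$ and a polynomially large condition number, we prove that suitably tuned spherical minibatch SGD attains constant correlation with the teacher from $d^{\lfloor k/2\rfloor+1+\varepsilon}$ samples. The guarantee concerns the iterate itself, at a stopping time. (Theorem 1)
- We show that learning is abrupt. A plateau of polynomial length ends in a transition of $O(\log\log d)$ steps. (Theorem 1)
- Under a mild extra condition on the activation, we show that whitening the inputs makes the same algorithm fail. (Proposition 2)
- We identify the mechanism. One minibatch step on the fast features acts as a Gaussian smoothing of the empirical gradient, even though the data are reused. (Section 2.3)

## 2 Analytical Results

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathrm{He}_j$ for the probabilists' Hermite polynomials, and $G$ for a standard Gaussian variable. Limits are taken as $d\to\infty$.

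### 2.1 A Teacher-Student Setup

**Teacher:** Let $z\sim\mathcal N(0,I_d)$, let $\theta$ be a unit vector, and put $s=\theta\cdot z$. The label $y$ depends on $z$ only through $s$, by a conditional law that does not depend on $d$.

**Assumption 1.** The label is bounded, $\mathbb Ey=0$ and $\mathbb Ey^2=1$. Moreover,
$$\mathbb E[y\,\mathrm{He}_j(s)]=\mathbb E[y^2\,\mathrm{He}_j(s)]=0\quad(1\le j<k),\qquad \varphi_k:=\mathbb E[y\,\mathrm{He}_k(s)]>0 .$$

*Remark:* The generative exponent is the least $k\ge1$ for which $\mathbb E[\mathrm{He}_k(s)\mid y]$ is not almost surely zero. Every teacher with generative exponent $k$ satisfies Assumption 1 after relabeling. It suffices to take the sign of this conditional expectation, then center and normalize it.

**Student:** The student observes $x=F^Tz$ and predicts $\sigma(W\cdot x)$.

**Assumption 2.** The matrix $F$ has $p$ singular values equal to $1$ and $d-p$ equal to $1/\kappa$. After rotations, $F=\mathrm{diag}(I_p,\kappa^{-1}I_{d-p})$, and we split $\theta=(\theta_1,\theta_2)$ accordingly. The numbers $p/d$, $1-p/d$, $|\theta_1|$ and $|\theta_2|$ are at least a constant $c_0>0$.

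The condition on $\theta$ holds with high probability for a uniformly random teacher, so no alignment with $F$ is assumed.

**Assumption 3.** The activation $\sigma$ is smooth, and each of its derivatives of positive order is bounded. It satisfies $\mathbb E\sigma^{(j)}(G)=0$ for $1\le j<k$ and $\mathbb E\sigma^{(k)}(G)>0$. The variance map
$$V(Q):=\mathbb E\,\sigma'(\sqrt Q\,G)^2$$
satisfies $V(1)=1$ and $|V'(1)|<1$, and its iterates converge to $1$ from every $Q\ge0$.

The conditions on $V$ make the size of the gradient noise stable. Such activations exist for every $k$, also with $\inf V>0$ (App. A.9).

**Learning paradigm:** We draw $n$ independent examples once and reuse them. The loss is the correlation loss with a penalty on the pre-activation,
$$\ell(y,h)=-y\,\sigma(h)+\tfrac\lambda2h^2 .$$
The initial weight $W_0$ is uniform on the sphere of radius $r$. Each step draws indices $i_1,\dots,i_B$ independently and uniformly from $\{1,\dots,n\}$ and sets
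$$\tilde W=W_t-\frac\eta B\sum_{j=1}^B\nabla_W\,\ell(y_{i_j},W_t\cdot x_{i_j}),\qquad W_{t+1}=r\,\frac{\tilde W}{|\tilde W|}. \tag{1}$$
We use
$$B=\lceil d^{k/2}\log^2d\rceil,\qquad \eta=\sqrt{B/p},\qquad \lambda=1/\eta. \tag{2}$$
The algorithm is not told which directions are fast.

**Macroscopic variables:** As in Pezeshki et al. (2022), we track the alignment and the modulated norm,
$$R=\theta\cdot FW,\qquad Q=|FW|^2 .$$
The ratio $R/\sqrt Q$ is the correlation between the pre-activations of student and teacher. At initialization it is of order $d^{-1/2}$.

### 2.2 Main Results

**Theorem 1.** *Fix $k\ge5$ and let Assumptions 1–3 hold. There are constants $K_0=K_0(k)$ and $\delta,c,C>0$ with the following property. Fix $\varepsilon>0$ and $K\ge K_0$, and let*
$$\kappa=d^K,\qquad r=d^{-1/4}\kappa,\qquad d^{\lfloor k/2\rfloor+1+\varepsilon}\le n\le d^K .$$
*Run (1) with the parameters (2). Let $t_0=\lceil\log^2d\rceil$, and let $\tau$ be the first $t\ge t_0$ with $Q_t\ge1+\delta$. Then, with probability tending to one:*

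1. *(Recovery.) We have $\tau\le\kappa^3$ and $|R_\tau|/\sqrt{Q_\tau}\ge c$.*
2. *(Plateau.) We have $\tau\ge\kappa$. For all $t_0\le t\le\tau-C\log\log d$, we have $|R_t|\le d^{-1/4}$ and $Q_t=1+o(1)$.*

The range $k\ge5$ is exactly the range in which $\lfloor k/2\rfloor+1<k-1$. For $k=5$ the exponent drops from $4$ to $3$, and for large $k$ it is roughly halved.

*Remark:* The norm $Q$ is the mean squared pre-activation, so it can be monitored without knowing the teacher. Constant correlation is the hard part of the problem. For a unit vector $a$,
$$\mathbb E[y\,\mathrm{He}_{k-1}(a\cdot z)\,z]=\varphi_k(a\cdot\theta)^{k-1}\theta .$$
Given $F$, one empirical average over $d\log d$ fresh samples therefore raises a constant correlation to $1-o(1)$.

The next result shows that the separation of scales is responsible for recovery.

**Proposition 2.** *Keep the teacher, activation, sample size and parameters (2) of Theorem 1, and assume $\inf_{Q\ge0}V(Q)>0$. Take $F=I$ and any radius $0<r\le d^K$. For every fixed $K'$, with probability tending to one, $|R_t|/\sqrt{Q_t}\le d^{-1/4}$ for all $t\le d^{K'}$.*

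### 2.3 Sketch of derivations

Write $FW=(u,v)$ for the fast and slow parts. Put $\rho=d^{-1/4}$ and $\nu=\sqrt{d/n}$. This sketch ignores logarithms. Complete proofs are in App. A.

**Fast features stay random.** Because $\eta\lambda=1$, the penalty erases $u$ at each step. Minibatch noise replaces it by a nearly isotropic vector of norm about one. The spherical constraint then places almost all of $|W|$ in the slow block, so $|v|\approx\rho$.

**Slow features see a smoothed loss.** The slow block responds to the gradient averaged over many values of $u$. At one point, the sampling error of the gradient has size $\nu$. Averaging over $u$ cancels most of this error, because the low Hermite coefficients of $\sigma$ vanish. What remains has size $\nu\rho^{k-1}$.

The signal survives the averaging. It is proportional to $\mathbb ER^{k-1}$, which is at least $\rho^{2k-2}$ for odd $k$. For even $k$ it is about $\rho^{2k-1}$ at initialization. Comparing signal and error gives the exponent $\lfloor k/2\rfloor+1$.

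**Handling data reuse.** The law of $u$ depends on the same data as the loss, and we have no formula for its stationary distribution. We therefore look only one step ahead. A Lindeberg argument replaces that step by a Gaussian from a family with $O(d)$ parameters. Uniform concentration over this family controls every state on the plateau at once (Lemma A.4).

**Slow features trigger the fast ones.** On the plateau,
$$R_{t+1}\approx\theta_2\cdot v_t+A\,R_t^{k-1},\qquad A\asymp\eta .$$
The first term grows slowly until this map has no fixed point. Then $R_t$ grows doubly exponentially. In the $RQ$-plane, the trajectory rests near $(0,1)$ for polynomially many steps and leaves it in a few.

## 3 Related Work and Discussion

Heckel and Yilmaz (2021) and Pezeshki et al. (2022) attribute epoch-wise double descent to unequal learning speeds. Bodin and Macris (2022) compute exact learning curves for anisotropic linear models. We take the latent teacher, the two-valued $F$ and the variables $R,Q$ from Pezeshki et al. Our penalty resembles the spectral decoupling penalty of Pezeshki et al. (2021).

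Anisotropy is known to help when the teacher is aligned with directions of large variance (Mousavi-Hosseini et al., 2023; Braun et al., 2025). In that case the covariance contains information about the teacher. Here it contains none, and the gain comes from the dynamics. Indeed, a learner holding isotropic data can obtain the gain by shrinking half of the coordinates.

Reusing samples can lower the exponent that governs SGD from the information exponent to the generative exponent (Dandi et al., 2024; Lee et al., 2024). Our gain is different, since it persists when the two exponents coincide.

The signal that drives the slow features is that of partial-trace and smoothing methods (Hopkins et al., 2016; Anandkumar et al., 2017; Biroli et al., 2020; Damian et al., 2023). Chen et al. (2025) obtain it through explicit weight perturbations.

The closest work is Wei et al. (2026), from which we take the idea that noise combined with time averaging can emulate smoothing. They prove that time averages of Langevin dynamics recover the teacher from about $d^{\lceil k/2\rceil}$ samples. Das and Schramm (2026) study averaged chains for tensor PCA. Theorem 1 matches the exponent $\lceil k/2\rceil$ for odd $k$, with minibatch sampling supplying the noise and the slow features doing the averaging. To our knowledge, it is the first guarantee below $d^{k-1}$ for the iterate of single-neuron SGD at generative exponent $k$ without injected noise or explicit smoothing. It does not settle the conjecture of Wei et al., which concerns isotropic inputs.

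**Limitations.** We do not reach the exponent $k/2$. The proof needs two exactly flat scales, a large condition number, large batches and the tuning (2). Proposition 2 concerns those same parameters and is not a lower bound for every tuning of isotropic SGD. We do not analyze training after $\tau$, and we make no claim about deep networks.

## A Technical Proofs

### A.1 Conventions

Put $\Lambda=\log d$, $\rho=d^{-1/4}$ and $\nu=\sqrt{d/n}$. We may assume $\varepsilon\le1/2$.

- We write $a\lesssim b$ or $a=\tilde O(b)$ for a bound that holds up to a fixed power of $\Lambda$.
- The symbol $\mathrm{poly}$ denotes a quantity at most $d^{C(k)}$, with $C(k)$ independent of $K$. We choose $K_0$ so large that $\mathrm{poly}/\kappa$ is negligible wherever it appears.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-j})$ for every $j$. We follow only polynomially many steps, so such events can be assumed at all steps together.

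The parameters satisfy $n\ge d^3$ and
$$\eta\asymp\Lambda\rho^{-(k-2)},\quad \lambda\le\rho^3,\quad B^{-1/2}\le\rho^k,\quad \nu\le d^{-\varepsilon/2}\cdot\begin{cases}\rho^{k-1},&k\text{ odd},\\ \rho^k,&k\text{ even}.\end{cases}\tag{3}$$

Let $w=FW=(u,v)$. The subscripts $1$ and $2$ on vectors denote the fast and slow blocks, and $z^{(1)}$ is the fast block of $z$. Let $P$ and $P_n$ be the population and empirical averages. Define
$$\chi_w=y\sigma'(w\cdot z)-\lambda\,w\cdot z,\qquad \Psi(w)=P[y\sigma(w\cdot z)],\qquad N(w)=(P_n-P)[\chi_wz],$$
and
$$\Gamma=1+\lambda|w|,\qquad \omega=\frac{|R|}{1+|w|}.$$
If $g$ is the minibatch average of $\chi_wz$, then (1) reads
$$\tilde u=u+\eta g_1,\qquad \tilde v=v+\kappa^{-2}\eta g_2,\qquad w_{t+1}=\frac{r\,(\tilde u,\tilde v)}{\sqrt{|\tilde u|^2+\kappa^2|\tilde v|^2}}.\tag{4}$$
Given the data and $w$, the mean of $g$ is $-\lambda w+\nabla\Psi(w)+N(w)$. The constraint $|W|=r$ gives $|v|\le\rho$.

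### A.2 The population gradient

**Lemma A.1.** *For every $w$,*
$$|\nabla\Psi(w)|\le C\omega^{k-1},\qquad P\chi_w^2=V(Q)+\lambda^2Q+O(\lambda+\omega^k\Gamma).$$
*For $(R,Q)$ near $(0,1)$, with $c_*=\varphi_k\mathbb E\sigma^{(k)}(G)/(k-1)!$ and scalar error terms,*
$$\nabla\Psi(w)=c_*R^{k-1}\big(1+O(|R|+|Q-1|)\big)\theta+O(|R|^k)\,w.\tag{5}$$

*Proof.* Put $h=w\cdot z$ and $\varphi(s)=\mathbb E[y\mid s]$. Suppose $q$ has polynomial growth and is orthogonal to polynomials of degree below $j$. Then
$$|\mathbb E\,q(s)f(h)|\le C|R|^j\|f^{(j)}\|_\infty,\qquad |\mathbb E\,q(s)f(h)|\le C\Big(\frac{|R|}{|w|}\Big)^j\|f(h)\|_{L^2}.$$
The first bound follows by Taylor expansion in $Rs$, since $h-Rs$ is independent of $s$. It remains valid with an extra factor $a\cdot z$ for a unit vector $a\perp\theta$. The second follows from the Hermite expansion. We use the first for $|w|\le1$ and the second for $|w|>1$.

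The gradient lies in the span of $\theta$ and $w$. Its component along $\theta$ is bounded by taking $q=s\varphi$ and $j=k-1$. For the other component take $q=\varphi$ and $j=k$. Use a direction $a\perp\theta$ if $|w|\le1$, and the direction $w/|w|$ if $|w|>1$ and $|R|\le|w|/2$. In the remaining case $\omega\ge1/4$, and $|\nabla\Psi|\le C$ suffices.

Next, $P\chi_w^2=P[y^2\sigma'(h)^2]-2\lambda P[yh\sigma'(h)]+\lambda^2Q$. Taking $q=\mathbb E[y^2\mid s]-1$ shows that the first term is $V(Q)+O(\omega^k)$. The second is $O(\lambda)$ for $|w|\le1$, and $O(\lambda\omega^k|w|)$ otherwise.

Finally, $\Psi(w)=\psi(R,Q)$, where
$$\psi(R,Q)=\mathbb E\,\varphi(s)\,\sigma\big(Rs+\sqrt{Q-R^2}\,G\big)$$
is smooth near $(0,1)$. The Hermite expansion gives
$$\partial_R^j\psi(0,Q)=\mathbb E[y\,\mathrm{He}_j(s)]\;\mathbb E\sigma^{(j)}(\sqrt Q\,G).$$
Thus $\psi$ is $R^k$ times a smooth function whose value at $(0,1)$ is $c_*/k$. Differentiating gives (5). ∎

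### A.3 The empirical gradient

We use the following inequality (Kuchibhotla and Chakrabortty, 2022, Theorem 3.4). Take $n$ i.i.d. centered variables with variance at most $b^2$ and bounded $\psi_\alpha$ norm. With probability at least $1-3e^{-t}$, the absolute value of their average is at most
$$Cb\sqrt{t/n}+C_\alpha(\log 2n)^{1/\alpha}\,t^{\max(1,1/\alpha)}/n .$$

**Lemma A.2.** *Let $f_\xi(y,z)$ be indexed by a subset of a ball of radius $d^{O(1)}$ in dimension $O(d)$, and be $(d+|z|)^{O(1)}$-Lipschitz in $\xi$. Suppose $Pf_\xi^2\le b^2$ and $|f_\xi|\le C\prod_{l=1}^j|a_l\cdot z|$, where $j\le4$ and the unit vectors $a_l$ may depend on $\xi$. Then w.o.p.*
$$\sup_\xi|(P_n-P)f_\xi|\lesssim b\nu+d^{\max(1,j/2)}/n .$$

*Proof.* Apply the inequality with $\alpha=2/\max(j,1)$ and $t=d\Lambda^2$. Take a union bound over a polynomially fine net, which has $e^{O(d\Lambda)}$ points. The Lipschitz bound extends the estimate off the net. ∎

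Since $n\ge d^3$, we have $d^2/n\le\nu$. Lemma A.2 therefore gives, uniformly over $|w|\le d^{2K}$ and unit vectors $a$,
$$|N(w)|\lesssim\nu\Gamma,\qquad \|\nabla^jN(w)\|_{\rm op}\lesssim\nu\quad(j=1,2,3),\tag{6}$$
$$P_n\chi_w^2=P\chi_w^2+\tilde O(\nu\Gamma^2),\qquad P_n(a\cdot z)^4\le C,\qquad P_n\chi_w^4\le C\Gamma^4.\tag{7}$$
Gaussian concentration gives, w.o.p. for all $i$,
$$|z_i|^2/d=1+\tilde O(\rho^2),\qquad |z_i^{(1)}|^2/p=1+\tilde O(\rho^2),\qquad |\theta_1\cdot z_i^{(1)}|\lesssim1.\tag{8}$$

For bounded $w$, (3) and (8) give $\lambda|w\cdot z_i|\le1$. Clipping $\lambda w\cdot z$ at $\pm1$ then changes nothing on the sample, and it changes population averages negligibly. So $\chi_w$ is bounded on the sample, and Lemma A.2 gives
$$\|(P_n-P)[\chi_w^jz^{\otimes j}]\|_{\rm op}\lesssim\nu\qquad(j=2,3;\ |w|\le C).\tag{9}$$

We now fix data satisfying (6)–(9) and one further instance of Lemma A.2, specified in App. A.5. The remaining randomness comes from the initialization and the minibatches.

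### A.4 One step of the fast features

Since $\eta\lambda=1$, we have $\tilde u=\mu+S$, where
$$\mu=\eta\big(\nabla\Psi(w)+N(w)\big)_1,\qquad S=\sum_{j=1}^BY_j .$$
Given $w$, the $Y_j$ are independent copies of $(pB)^{-1/2}\big(\chi_wz^{(1)}-P_n[\chi_wz^{(1)}]\big)$, with $(y,z)$ drawn from the sample.

**Lemma A.3.** *Let $|w|\le d^K$. If $f$ has gradient and Hessian of norm at most one, then $|f(S/\Gamma)-\mathbb Ef(S/\Gamma)|\lesssim\rho^2$ w.o.p. In particular, for each fixed unit vector $a$, w.o.p.*
$$|a\cdot S|\lesssim\rho^2\Gamma,\qquad |S|^2=P\chi_w^2+\tilde O(\rho^2\Gamma^2).$$

*Proof.* By (7) and (8), the vector $Y=Y_j/\Gamma$ satisfies
$$\mathrm{Cov}(Y)\preceq\frac{C}{pB}I,\qquad \mathbb E|Y|^4\le\frac C{B^2},\qquad |Y|\le C\sqrt{d/B}\lesssim\rho^3 .$$
Reveal the summands one at a time. Each Doob increment equals $f_j(Y)-\mathbb Ef_j(Y)$, where $f_j$ is an average of translates of $f$. The increments are therefore $\tilde O(\rho^3)$. Since $f_j(Y)=f_j(0)+\nabla f_j(0)\cdot Y+O(|Y|^2)$, their conditional variances sum to $O(1/p+1/B)=O(\rho^4)$.

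Freedman's inequality (Freedman, 1975) bounds the probability of a deviation $t$ by $2\exp(-t^2/(2v_0+2b_0t/3))$, where $v_0$ bounds the total conditional variance and $b_0$ bounds the increments. This proves the first claim.

Apply it to linear functions and to $\sqrt{1+|\cdot|^2}$. By (7) and (8), $\mathbb E|S|^2=P\chi_w^2+\tilde O(\rho^2\Gamma^2)$, which gives the other claims. ∎

The proof uses the derivative bounds only on a ball containing all possible partial sums.

If $|w|\le C$ and $|R|\le\rho$, then Lemma A.1, (3) and (6) give $|\mu|\lesssim\rho$. Hence w.o.p.
$$|\tilde u|^2+|v|^2=V(Q)+\tilde O(\rho^2).\tag{10}$$

### A.5 A minibatch step smooths the sampling error

Call $w$ *regular* if $|v|\le\rho$, $|R|\le\rho$ and $|Q-1|\le\Lambda^{C_1}\rho^2$. Here $C_1$ is fixed and exceeds the power of $\Lambda$ hidden in (10).

**Lemma A.4.** *Uniformly over regular $w$,*
$$|\mathbb E\,N(\tilde u,v)|\lesssim\nu\rho^{k-1}+\rho^{2k}.$$

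*Proof.* Fix a unit vector $e\in\mathbb R^d$ and put $H(\cdot)=e\cdot N(\cdot,v)$. Let
$$\Sigma(w)=p^{-1}P\big[\chi_w^2\,z^{(1)}z^{(1)T}\big].$$
The label and $\chi_w$ depend on $z$ only through its projection on the span of $\theta$ and $w$. Together with Lemma A.1, this gives
$$\|\Sigma\|_{\rm op}\le C/p,\qquad \mathrm{tr}\,\Sigma=P\chi_w^2+O(1/p)=1+\tilde O(\rho^2).\tag{11}$$

*Step 1: Gaussian replacement.* Replace the $Y_j$ one at a time by independent $\mathcal N(0,\Sigma/B)$ vectors. At each replacement, expand $H$ to third order around $\mu$ plus the other summands. This point is independent of the summand being replaced. It leaves the region where (6) holds only with negligible probability, and the derivatives of $H$ are polynomially bounded everywhere. The first-order terms vanish. We sum the other errors over the $B$ replacements, writing $\|\cdot\|_*$ for the nuclear norm.

*Second order.* For regular $w$ we have $|P_n[\chi_wz]|\lesssim\lambda$. By (9),
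$$\|B\,\mathrm{Cov}(Y_1)-\Sigma\|_*\lesssim\nu+\lambda^2/p=\nu+1/B .$$
Since $\|\nabla^2H\|_{\rm op}\lesssim\nu$, the total error is $\tilde O(\nu^2+\nu/B)$.

*Third order.* The tensor $P[\chi_w^3z^{\otimes3}]$ is a sum of two terms. One is a bounded tensor on the span of $\theta$ and $w$. The other is the symmetrized product of a bounded vector with the projector onto the orthogonal complement. Its nuclear norm is therefore $O(d)$.

A three-tensor has nuclear norm at most $d^2$ times its operator norm. So (9) shows that passing from $P$ to $P_n$ adds $\tilde O(d^2\nu)$. Centering adds $O(d)$. The Gaussian third moments vanish, and $\|\nabla^3H\|_{\rm op}\lesssim\nu$. The total error is thus
$$\lesssim B(pB)^{-3/2}(d+d^2\nu)\,\nu\lesssim\rho^k\nu .$$

*Remainder.* At every point,
$$|\nabla^4H[Y^{\otimes4}]|\le C(P_n+P)\big[|e\cdot z|\,(z^{(1)}\cdot Y)^4\big].$$
Both kinds of summand satisfy $\mathbb E(a\cdot Y)^4\le C|a|^4/(pB)^2$, by (7) and (11). The total error is $O(Bd^2/(pB)^2)=O(\rho^{2k})$.

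Since $\nu\le\rho^{k-1}$, these bounds give
$$\mathbb EH(\tilde u)=\mathbb E_{Z\sim\mathcal N(0,\Sigma)}H(\mu+Z)+\tilde O(\nu\rho^{k-1}+\rho^{2k}).\tag{12}$$

*Step 2: Cancellation.* For $\zeta\ge-1$ define $\bar\sigma(a,\zeta)=\mathbb E\sigma'(a+\sqrt{1+\zeta}\,G)$. It satisfies $\partial_\zeta\bar\sigma=\frac12\partial_a^2\bar\sigma$, and all its derivatives are bounded. By Assumption 3, $\partial_a^i\partial_\zeta^j\bar\sigma(0,0)=0$ whenever $i+2j\le k-2$. Taylor's theorem gives
$$|\bar\sigma(a,\zeta)|\le C\min\big\{1,(|a|+\sqrt{|\zeta|})^{k-1}\big\}.\tag{13}$$

Put $m=(\mu,v)$, so that $|m|\lesssim\rho$, and put $\zeta_w(z)=z^{(1)T}\Sigma(w)z^{(1)}-1$. Then
$$\mathbb EH(\mu+Z)=(P_n-P)\big[y\,\bar\sigma(m\cdot z,\zeta_w(z))\,e\cdot z\big]-\lambda(P_n-P)\big[(m\cdot z)(e\cdot z)\big].$$
The last term is $\tilde O(\lambda\rho\nu)=\tilde O(\nu\rho^{k-1})$.

In the first term, treat $(w,m,e)$ as free parameters, with $w$ regular, $|m|\lesssim\rho$ and $|e|=1$. The resulting family of functions does not depend on the data. By (11), every fixed $L^j$ norm of $\zeta_w$ is $\tilde O(\rho^2)$. By (13), each function in the family has second moment $\tilde O(\rho^{2k-2})$ and is bounded by $C|e\cdot z|$.

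Lemma A.2 with $j=1$ bounds the first term uniformly by $\tilde O(\nu\rho^{k-1}+\nu^2)$. This is the instance announced in App. A.3. Because it is uniform, it applies to the data-dependent value of $m$. Combining it with (12) proves the lemma. ∎

### A.6 The drift of the slow features

Put $\alpha=\theta_2\cdot v/|v|$ and $e=(0,\theta_2-\alpha v/|v|)$. Then $e$ is orthogonal to every vector $(u',v)$, and $\theta\cdot e=|e|^2=|\theta_2|^2-\alpha^2$. Write $\tilde R=\theta\cdot(\tilde u,v)$.

**Lemma A.5.** *Let $w$ be regular with $|\alpha|\le|\theta_2|/2$. If $k$ is even, assume also that $\mathbb E\tilde R\ge a_0:=\rho^3/(2\Lambda^2)$. Then, for large $d$,*
$$\mathbb E\big[e\cdot(\nabla\Psi+N)(\tilde u,v)\big]\ge\rho^{2k}.$$

*Proof.* By (5), (10) and Lemma A.3, w.o.p. $|\tilde R|\lesssim\rho$ and
$$e\cdot\nabla\Psi(\tilde u,v)=c_*|e|^2\tilde R^{k-1}\big(1+O(|\tilde R|)+\tilde O(\rho^2)\big).\tag{14}$$
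All quantities are polynomially bounded, so the exceptional event is negligible in expectations.

Let $\xi=\theta_1\cdot S=\tilde R-\mathbb E\tilde R$. By (9),
$$\mathbb E\xi^2=p^{-1}\big(P[\chi_w^2(\theta_1\cdot z^{(1)})^2]+o(1)\big)\ge c\rho^4 .$$
The inequality holds because $P\chi_w^2\to1$, $P\chi_w^4\le C$, and $\theta_1\cdot z^{(1)}$ has a bounded density.

If $k$ is odd, Jensen's inequality gives $\mathbb E\tilde R^{k-1}\ge c\rho^{2k-2}$. The expectation of (14) is then at least $c\rho^{2k-2}$.

If $k$ is even, choose $C_2$ so that $|\xi|\le\Lambda^{C_2}\rho^2$ w.o.p. When $\mathbb E\tilde R\ge2\Lambda^{C_2}\rho^2$, the expression (14) is w.o.p. at least $c\rho^{2k-2}$. Otherwise $|\tilde R|\lesssim\rho^2$ w.o.p., and the errors in (14) contribute $\tilde O(\rho^{2k})$.

In this last case, (8) shows that $\xi$ is a sum of $B$ centered i.i.d. terms of size $\tilde O((pB)^{-1/2})$. Hence $|\mathbb E\xi^j|\lesssim B^{-1/2}\rho^{2j}$ for odd $j$. Since $k-1$ is odd,
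$$\mathbb E\tilde R^{k-1}\ge\mathbb E(a_0+\xi)^{k-1}\ge(k-1)a_0\,\mathbb E\xi^{k-2}-\tilde O(\rho^{3k-2})\ge c\rho^{2k-1}/\Lambda^2 .$$

By Lemma A.4 and (3), the contribution of $N$ is $\tilde O(d^{-\varepsilon/2}\rho^{2k-2})$ for odd $k$ and $\tilde O(d^{-\varepsilon/2}\rho^{2k-1})$ for even $k$. In both cases the signal dominates. ∎

### A.7 Proof of Theorem 1

With probability tending to one, the initialization satisfies
$$|u_0|\asymp\kappa|v_0|\asymp r,\qquad \omega_0\lesssim\rho^2,\qquad \rho^2/\Lambda\le|\alpha_0|\le\Lambda\rho^2 .$$
For even $k$, replacing $\theta$ by $-\theta$ and reflecting the label law preserves Assumption 1. In that case we may therefore assume $\alpha_0>0$. Write $R^{\rm s}=\theta_2\cdot v$ for the slow part of the alignment.

**Stage 1: Relaxation.** We show by induction that $\omega_t\le d^{-\varepsilon/4}\rho$ for $t\le t_0$. Under this bound, Lemmas A.1 and A.3 and (6) give
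$$|\mu|=o(\Gamma),\qquad 1+|\tilde u|\asymp\Gamma,$$
$$|\theta_1\cdot\tilde u|\lesssim\eta\,\omega_t^{k-1}+(\eta\nu+\rho^2)\Gamma\lesssim d^{-\varepsilon/2}\rho\,\Gamma .$$
Also $|\tilde u|=o(r)$ and $|\tilde v-v|\le\mathrm{poly}/\kappa$. The normalizing factor in (4) is therefore of order one at the first step and $1+o(1)$ afterwards. The total change of $\alpha$ up to time $t_0$ is at most $\mathrm{poly}/\kappa$, so $|R^{\rm s}|\lesssim\rho^3$. Hence $\omega_{t+1}\lesssim d^{-\varepsilon/2}\rho$, which closes the induction.

We also have $|w_{t+1}|\le C(1+\lambda|w_t|)$, so $|w_t|\le C$ after a bounded number of steps. Whenever $|w_t|\le\mathrm{poly}$, (4) gives deterministically
$$w_{t+1}=(\tilde u,v_t)+O(\kappa^{-2}\mathrm{poly}),\qquad |v_t|=\rho+O(\kappa^{-2}\mathrm{poly}).\tag{15}$$
By (10), $Q_{t+1}=V(Q_t)+\tilde O(\rho^2)$.

Assumption 3 and compactness show that $Q_t$ enters, within a bounded number of further steps, any prescribed neighborhood of $1$ on which $V$ is a contraction. After $O(\Lambda)$ more steps, $w_t$ is regular. The bound on $|Q_t-1|$ persists as long as $|R_t|\le\rho$.

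Define
$$A=\eta c_*|\theta_1|^2,\qquad D(w)=\eta\,\theta_1\cdot N(w)_1 .$$
For $(R_t,Q_t)$ near $(0,1)$, (5), (6), (15) and Lemma A.3 give $|D(w_t)|\lesssim\eta\nu$ and
$$R_{t+1}=R^{\rm s}_t+AR_t^{k-1}\big(1+O(|R_t|+|Q_t-1|)\big)+D(w_t)+\tilde O(\rho^2).\tag{16}$$

For even $k$ we need two more facts.

- We have $\eta\nu\lesssim\rho^2$, and $A|R_t|^{k-2}=o(1)$ once $|w_t|\le C$ in this stage. So (16) gives $|R_{t_0}|\lesssim\rho^2$.
- If $w_t$ is regular, then w.o.p.
$$|D(w_{t+1})|\lesssim\rho^4.\tag{17}$$
Indeed, Lemma A.4 bounds the mean of $D(\tilde u,v)$ by $\tilde O(\rho^{k+1})$. Lemma A.3 and (6) bound its fluctuation by $\tilde O(\eta\nu\rho^2)$.

**Stage 2: Plateau.** Put $R_*=A^{-1/(k-2)}$, so that $R_*\asymp\rho\Lambda^{-1/(k-2)}$. Put $M=R/R_*$ and $X=R^{\rm s}/R_*$. Call a state *good* if it is regular and
$$-\tfrac12\le M\le2,\qquad -\tfrac1{10}\le X\le4 .$$
For even $k$ we require in addition, with a sufficiently large fixed $C_3$,
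$$R^{\rm s}\ge\rho^3/\Lambda^2,\qquad R\ge-\Lambda^{C_3}\rho^2,\qquad |D(w)|\le\Lambda^{C_3}\rho^4 .$$
The state at $t_0$ is good, and both $M_{t_0}$ and $X_{t_0}$ are $o(1)$. Let $T$ be the first later time at which the state is not good. For $t_0\le t<T$, (16) reads
$$M_{t+1}=X_t+(1+o(1))M_t^{k-1}+o(1).\tag{18}$$

Every good state satisfies the hypotheses of Lemma A.5. Indeed, $\alpha=O(R_*/\rho)=o(1)$, and for even $k$,
$$\mathbb E\tilde R\ge R^{\rm s}-\tilde O(A\rho^{2k-2})-\tilde O(\rho^4)\ge a_0 .$$

Taylor expansion of $\alpha$ in (4) gives
$$\alpha_{t+1}-\alpha_t=\kappa^{-2}\frac\eta\rho\,e_t\cdot g_t+O(\kappa^{-4}\mathrm{poly}).$$
Since $e_t\cdot w_t=0$, the conditional mean of $e_t\cdot g_t$ is $e_t\cdot(\nabla\Psi+N)(w_t)$. Now condition one step earlier, and use (15) and Lemma A.5. Whenever $w_t$ is good,
$$\mathbb E[\alpha_{t+2}-\alpha_{t+1}\mid w_0,\dots,w_t]\ge\kappa^{-2}\rho^{2k},\qquad |\alpha_{t+2}-\alpha_{t+1}|\le\kappa^{-2}\mathrm{poly}.$$

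Center these increments and stop them at $T$. Those with even $t$ form one martingale difference sequence, and those with odd $t$ form another. By Azuma's inequality, w.o.p. for all $t_0\le t\le\min(T,\kappa^3)$,
$$\alpha_t-\alpha_{t_0}\ge\kappa^{-2}\Big(\rho^{2k}(t-t_0)-\mathrm{poly}\,(1+\sqrt{t-t_0})\Big)\ge\kappa^{-2}\Big(\tfrac12\rho^{2k}(t-t_0)-\mathrm{poly}\Big).\tag{19}$$
Since $|\alpha|\le1$, we obtain $T\le\kappa^2\mathrm{poly}\le\kappa^3/2$.

We next identify the condition that fails at $T$.

- By (19), the lower bounds on $X$ and $R^{\rm s}$ still hold.
- By (18), $-1/2\le M_T\le C$. Together with (10), this shows that $w_T$ is regular.
- For even $k$, (16) and (17) preserve the lower bound on $R$ and the bound on $D$.
- If $X_T>4$, then $X_{T-1}\ge3$, and (18) gives $M_T>2$.

Thus $M_T>2$ in every case.

By (15), $X_t$ remains $o(1)$ during the first $\kappa$ steps after $t_0$. By (18), $|M_t|\le1/2$ during those steps. Hence $T\ge\kappa$.

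**Stage 3: Transition.** Fix $\vartheta$ with $|V'(1)|<\vartheta<1$. For a sufficiently small constant $\delta$, consider a state with
$$M>2,\qquad X\ge-\tfrac15,\qquad R^2\le3\delta,\qquad |Q-1|\le\delta.\tag{20}$$
The state at $T$ is of this kind. By (5) and (6),
$$\mu=\eta c_*R^{k-1}\big(\theta_1+O(\sqrt\delta)\big)+o(R_*).$$
Consequently $\theta_1\cdot\mu\ge\frac34AR^{k-1}$ and $\theta_1\cdot\mu\ge\frac12|\theta_1||\mu|$.

By Lemma A.1 and $k>2$, we have $|P\chi_w^2-1|\le\vartheta\delta$. Lemma A.3 and (15) now give
$$M_{t+1}\ge\tfrac34M_t^{k-1}-\tfrac14\ge M_t^2,\qquad R_{t+1}=\theta_1\cdot\mu+o(1),$$
$$\big|Q_{t+1}-1-|\mu|^2\big|\le\vartheta\delta+o(1)(1+|\mu|).$$

If $Q_{t+1}<1+\delta$, then $|\mu|^2\le2\delta$, so $R_{t+1}^2\le3\delta$ and $Q_{t+1}\ge1-\delta$. The change in $X$ over $O(\Lambda)$ steps is negligible by (15). Thus (20) persists until $\tau$. At each step $M$ is at least squared, while (20) requires $M\le1/R_*$. Therefore $T<\tau\le T+O(\log\log d)$.

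At the final step, $|\mu|^2\ge(1-\vartheta)\delta/2$. Hence $R_\tau\ge\frac13|\theta_1||\mu|$ and $Q_\tau\le2+2|\mu|^2$, which gives $R_\tau/\sqrt{Q_\tau}\ge c$. All states between $t_0$ and $T$ are regular, which proves the plateau claim. ∎

### A.8 Proof of Proposition 2

When $F=I$, the whole vector is updated as the fast block was in App. A.4. Lemma A.3 holds with the same proof, except that $|S|^2$ is multiplied by $d/p$.

Let $\gamma_t=|R_t|/\sqrt{Q_t}$, so that $\omega_t\le\gamma_t$. Suppose $\gamma_t\le d^{-\varepsilon/4}\rho$, which holds w.o.p. at $t=0$. Lemma A.1 and $\inf V>0$ give $P\chi_w^2\ge c\Gamma^2$. Also $|\mu|=o(\Gamma)$. So, w.o.p., the updated vector has norm at least $c\Gamma$ before normalization, and
$$\gamma_{t+1}\lesssim\eta\gamma_t^{k-1}+\eta\nu+\rho^2\lesssim d^{-\varepsilon/2}\rho .$$
This closes the induction. A union bound over $t\le d^{K'}$ completes the proof. ∎

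### A.9 Activations satisfying Assumption 3

Polynomials of degree below $k$ are linearly independent on $[1,2]$. There are therefore smooth functions $b_0,\dots,b_{k-1}$, supported in $[1,2]$, with $\mathbb E[b_i(G)\mathrm{He}_j(G)]=\mathbf 1\{i=j\}$ for $i,j<k$. Choose $a>0$ with $|ab_{k-1}|\le1$.

By oscillating rapidly, a $\pm1$-valued step function can approximate the first $k$ Hermite coefficients of $ab_{k-1}$ arbitrarily well. We can take it to have finitely many jumps and to be constant near $0$. Smooth its jumps on very short intervals. Then add a small combination of the $b_i$ so that these coefficients equal $(0,\dots,0,a)$ exactly. Call the result $f$.

Uniformly in $Q$, the $\mathcal N(0,Q)$ density at $h$ is at most $C/|h|$, and its derivative in $Q$ is at most $C/|h|^3$ in absolute value. The function $f^2-1$ is supported on the smoothing intervals and on $[1,2]$. The smoothing intervals avoid $0$ and can be made arbitrarily short, and outside them $f^2-1$ is uniformly small. So $Q\mapsto\mathbb Ef(\sqrt Q\,G)^2$ can be made arbitrarily close to $1$ in $C^1([0,\infty))$.

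Set $\sigma'=f/\sqrt{\mathbb Ef(G)^2}$. Then $V$ is a contraction of $[0,\infty)$ with $V(1)=1$ and $\inf V>0$. The identity $\mathbb E\sigma^{(j+1)}(G)=\mathbb E[\sigma'(G)\mathrm{He}_j(G)]$ gives the remaining conditions. ∎
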